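# The Price of Sketching in Federated LoRA: Sharp Rates under Heterogeneous Client Ranks

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated sketching LoRA (FSLoRA), client $i$ trains $k_i$ of the $r$ components of a shared adapter. The convergence theorem of Fang et al. charges for this through the mean of $r/k_i$ in its leading term and the mean of $r^2/k_i^2$ in the next. We show that the true cost is much smaller. With $N$ clients, $T$ rounds and $H$ stochastic gradients per client per round, a method with the client budget of FSLoRA attains
$$
O\Big(\sqrt{\tfrac{LF_0\sigma^2}{NHT}}+\big(\tfrac{\chi LF_0\sigma}{NT}\big)^{2/3}\Big)+O(1/T),\qquad \chi=\frac1N\sum_i\sqrt{r/k_i}.
$$
The leading term has no rank factor, and the second term gains a speedup in $N$. Over an explicit accuracy range, we prove a lower bound for all randomized methods that use one sketch per client per round. It matches up to constants for equal ranks, and up to a logarithm of the rank spread in general. We also show that the published bound fails for FSLoRA itself when $H$ is large, and prove a corrected bound that is again governed by $\chi$.

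## 1 Introduction

Low-rank adaptation (LoRA) [8] makes it possible to fine-tune a large model on small devices, and federated training lets those devices benefit from each other's data. The devices usually cannot all afford the same rank. Fang et al. [7] address this with FSLoRA. The server keeps an adapter of rank $r$, and in each round client $i$ trains a random set of $k_i$ components, called a sketch. Their main theorem quantifies the resulting loss of speed.

**Challenges.** That theorem has no matching lower bound, so it does not tell us whether its rank factors are necessary. Its proof also treats the sketch as fresh noise at every local step, although a client keeps the same sketch for the whole round. Finally, standard variance reduction needs smooth stochastic gradients, whereas the theorem assumes smoothness only of the expected losses.

### 1.1 Contributions

- **A faster rate.** Theorem 4.4 removes the rank factor from the leading term. In the second term, it replaces the root mean square of $r/k_i$ by $\chi/N$. A projected version needs no assumption that the iterates stay bounded.
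- **A lower bound.** Theorem 4.5 shows that this rate is sharp on LoRA problems, up to a logarithm for unequal clients. It allows adaptive sketches, arbitrary local steps and unlimited messages.
- **The rate of FSLoRA itself.** Proposition 2.1 is a counterexample to the published bound. Theorem 4.6 gives a valid bound for the unchanged algorithm, with smaller rank factors in both main terms.

### 1.2 Related Works

**Federated LoRA with heterogeneous ranks:** The closest work is [7]. SeFoRA [14] and FedPA-LoRA [9] are later methods with other objectives. Their rates are of order $T^{-1/2}$, up to error floors. Wang et al. [13] study centralized LoRA without sketching, under smoothness in the weight matrix.

**Sketched objectives:** Demidovich et al. [5] analyze objectives of the form $\mathbb E f(Sx)$, including distributed and variance-reduced methods. The scaled smoothness constants of [7] agree with their general bounds. We improve these constants by using the two-factor structure of LoRA.

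**Variance reduction and lower bounds:** Under mean-square smoothness, gradient differences give the exponent $2/3$ [4, 6], also for client sampling [10]. Our estimator borrows the use of several time scales from [2, 15] and the random choice of a scale from [12]. Our lower bound adapts the chains and soft projection of [3] and the noise gate of [1]. Hiding a chain direction as a weak bias in dense noise is due to Peng et al. [11], who treat ordinary finite sums. What is new here is the dependence on client ranks, in both directions, and the realization of the hard instances as LoRA losses.

## 2 Problem Background

### 2.1 The Sketched LoRA Objective

Write $X=[B;A^\top]\in\mathbb R^{(m+n)\times r}$, so that each column of $X$ is one adapter component. Let $\|\cdot\|$ be the Frobenius norm, and put
$$
\omega_i=\frac r{k_i},\qquad \bar\omega=\frac1N\sum_i\omega_i,\qquad \overline{\omega^2}=\frac1N\sum_i\omega_i^2,\qquad \chi=\frac1N\sum_i\sqrt{\omega_i}.
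$$
A sketch for client $i$ is $S=\omega_i\mathbf 1_I$, where $\mathbf 1_I$ is the diagonal indicator matrix of a $k_i$-subset $I\subseteq[r]$. A random sketch has $I$ uniform, so $\mathbb ES$ is the identity. Define
$$
f_i(X)=\mathbb E_{\xi\sim\mathcal D_i}\,\ell(W_0+BA,\xi),\qquad
\tilde f_i(X;S)=\mathbb E_{\xi\sim\mathcal D_i}\,\ell(W_0+BSA,\xi).
$$
The objective is $f^{\mathcal S}=\frac1N\sum_i f_i^{\mathcal S}$, where $f_i^{\mathcal S}=\mathbb E_S\tilde f_i(\cdot\,;S)$. The stochastic gradient $g_i(X;S,\xi)=\nabla_X\ell(W_0+BSA,\xi)$ has mean $\nabla\tilde f_i(X;S)$.

In a round of FSLoRA, each client receives an independent sketch and takes $H$ SGD steps of size $\gamma$ with it. The server then averages the results.

### 2.2 Does the Existing Bound Hold?

Fang et al. assume $L$-smoothness on a bounded region containing the iterates, together with
$$
\mathbb E_{S,\xi}\|g_i-\nabla f_i^{\mathcal S}\|^2\le\rho\|\nabla f_i^{\mathcal S}\|^2+\sigma^2,\qquad
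\|\nabla f_i^{\mathcal S}-\nabla f^{\mathcal S}\|^2\le c_h\|\nabla f^{\mathcal S}\|^2+\delta_h^2. \tag{1}
$$
Let $F_0$ be the initial objective gap and $\sigma_\rho^2=\sigma^2+3(\rho+1)\delta_h^2$. Their theorem asserts that, for some step size satisfying in particular $\gamma H\le 1/\big(8L(\overline{\omega^2})^{1/2}\big)$,
$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f^{\mathcal S}(X^t)\|^2\le
8\sqrt{\frac{\bar\omega LF_0\sigma_\rho^2}{NHT}}
+10\,(\overline{\omega^2})^{1/3}\Big(\frac{LF_0\sigma_\rho}{T}\Big)^{2/3}+\frac{4F_0}{T}. \tag{2}
$$
After the first local step, however, the local iterate depends on the sketch. The next gradient is therefore not conditionally unbiased for $\nabla f_i^{\mathcal S}$, as the proof requires. The following example shows that the conclusion fails too.

**Proposition 2.1.** There is a quadratic loss with $N=r=2$ and $k_1=k_2=1$ that satisfies these assumptions on a ball containing all iterates and their sketches, such that FSLoRA has
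$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f^{\mathcal S}(X^t)\|^2\ge cT^{-1/2}
$$
for all $H\ge1$, all $T\ge2$ and every permitted $\gamma$. Here $c>0$ is an absolute constant.

For $H=T$, the right side of (2) is $O(T^{-2/3})$, which contradicts the proposition. To reach or beat (2), one must change the algorithm.

## 3 Windowed Federated Sketching LoRA

### 3.1 A Symmetric Form of the Sketch

The analysis in [7] attaches $S$ to the factor $B$. We split it evenly between the two factors.

**Lemma 3.1.** For $S=\omega_i\mathbf 1_I$,
$$
\tilde f_i(X;S)=f_i(XS^{1/2}),\qquad \nabla\tilde f_i(X;S)=\nabla f_i(XS^{1/2})\,S^{1/2}.
$$
Both $\nabla\tilde f_i(X;S)$ and $\nabla f_i(XS^{1/2})$ vanish outside the columns in $I$. Moreover, $\mathbb E_S\|ZS^{1/2}\|^2=\|Z\|^2$ for every fixed $Z$.

### 3.2 The Algorithm

A *call* to client $i$ at $(X,S)$ takes one round. The server sends the $k_i$ active columns, and the client returns the average of $H$ independent gradients $g_i(X;S,\xi)$. All clients are called in parallel.

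Windowed FSLoRA (W-FSLoRA) has integer parameters $b,K\ge1$ and a window length $Q_i=2^{J_i}$ for each client. It also uses a map $\Pi$, specified in Section 4. Step $s=0,\dots,K-1$ has three parts, and all random draws are independent.

- **Gradient calls.** Call each client $n_s=\lceil b\sqrt{K/(s+1)}\rceil$ times at $X_s$, with fresh sketches. Let $\bar g_{i,s}$ be the average response.

- **Lagged differences.** Repeat the following $b$ times. For client $i$, draw a sketch, and draw a level $l\in\{0,\dots,J_i-1\}$ with probability
$$
p_{i,l}=\tfrac18\big((3/4)^l+(3/4)^{J_i-l}\big).
$$
These probabilities sum to less than one. If no level is drawn, or if $2^l>s$, the client idles for two rounds. Otherwise, call it at $X_s$ and at $X_{s-2^l}$ with the same sketch, and subtract the second response from the first. Let $\Delta_{i,s,l}$ be the sum of the level-$l$ differences divided by $bp_{i,l}$.

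- **Aggregation.** With $j=\min\{J_i,\lfloor\log_2(s+1)\rfloor\}$, set
$$
V_{i,s}=2^{-j}\!\!\sum_{s-2^j<t\le s}\!\!\bar g_{i,t}+\sum_{l<j}2^{-l-1}\!\!\sum_{s-2^l<t\le s}\!\!\Delta_{i,t,l}. \tag{3}
$$
Then put $V_s=\frac1N\sum_iV_{i,s}$ and $X_{s+1}=\Pi\big(X_s-V_s/(2L)\big)$.

The output is drawn uniformly from $X_0,\dots,X_{K-1}$. The number of rounds is $\sum_s(n_s+2b)\le5bK$.

**Remark 3.2 (Resources).** In each round a client holds one sketch, computes $H$ gradients and uploads $k_i$ columns, as in FSLoRA. It keeps no state between rounds. The server additionally stores the iterates and responses of the last $\max_iQ_i$ steps.

## 4 Analysis

**Notations:** Let $\mathcal C$ be a compact convex set containing $X_0$. Let $F_0>0$ be an upper bound on $f^{\mathcal S}(X_0)-\min_{\mathcal C}f^{\mathcal S}$. We treat two settings together.

- **(U)** $\Pi$ is the identity, and the iterates are assumed to stay in $\mathcal C$, as in [7].
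- **(P)** $\Pi$ is the Euclidean projection onto $\mathcal C$, and nothing is assumed about the iterates.

We measure stationarity by
$$
G(X)=2L\big[X-\Pi\big(X-\nabla f^{\mathcal S}(X)/(2L)\big)\big].
$$
In setting (U), $G=\nabla f^{\mathcal S}$.

**Assumption 4.1.** For every client $i$ and each of its sketches $S$, $\nabla f_i$ is $L$-Lipschitz on $\{XS^{1/2}:X\in\mathcal C\}$.

The proof in [7] uses smoothness at the points $(BS,A)$. If $\mathcal C$ is a centered ball of radius $R$, those points reach radius $\omega_{\max}R$, while ours stay within radius $\sqrt{\omega_{\max}}R$. Smoothness on a centered ball containing their points therefore implies Assumption 4.1 with the same $L$. Remark A.1 covers a narrower reading of their assumption.

**Assumption 4.2.** For every $i$ and every $X\in\mathcal C$,
$$
\begin{aligned}
\mathbb E_S\|\nabla\tilde f_i(X;S)-\nabla f_i^{\mathcal S}(X)\|^2&\le\sigma_i^2+\varrho\|G(X)\|^2,\\
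\mathbb E_{S,\xi}\|g_i(X;S,\xi)-\nabla\tilde f_i(X;S)\|^2&\le\sigma_{\rm d}^2+\varrho\|G(X)\|^2 .
\end{aligned}
$$

The two left sides are the sketch noise and the data noise, and their sum is the variance in (1). In setting (U), condition (1) thus implies Assumption 4.2 with
$$
\sigma_i=\sigma_{\rm d}=\sigma_\rho,\qquad \varrho=2\rho(1+c_h). \tag{4}
$$
If $\rho=0$, no bound on data heterogeneity is needed. Define
$$
\bar\sigma^2=\frac1N\sum_i\sigma_i^2,\qquad \hat\sigma=\frac1N\sum_i\sqrt{\omega_i}\,\sigma_i .
$$

**Proposition 4.3 (Sketching preserves smoothness).** Under Assumption 4.1, the following hold on $\mathcal C$.

1. $\nabla\tilde f_i(\cdot\,;S)$ is $\omega_iL$-Lipschitz.
2. $\mathbb E_S\|\nabla\tilde f_i(X;S)-\nabla\tilde f_i(X';S)\|^2\le\omega_iL^2\|X-X'\|^2$.
3. $\nabla f_i^{\mathcal S}$ and $\nabla f^{\mathcal S}$ are $L$-Lipschitz.

**Theorem 4.4 (Convergence of W-FSLoRA).** Let Assumptions 4.1 and 4.2 hold, in either setting. Put
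$$
b=\Big\lceil\max\Big\{1,\ \frac{384\varrho}{N},\ \Big(\frac{\sigma_{\rm d}^2T}{NHLF_0}\Big)^{1/2},\ \Big(\frac{\hat\sigma^2T}{N^2LF_0}\Big)^{1/3}\Big\}\Big\rceil ,
$$
and suppose $T\ge5b$. Let $K=\lfloor T/(5b)\rfloor$. Let $Q_i$ be the least element of $\{1,2,4,\dots\}$ that is at least
$$
q_i=\frac{Nb\,\sigma_i}{16\,\hat\sigma\sqrt{\omega_i}},
$$
with $q_i=0$ if $\hat\sigma=0$. Then W-FSLoRA uses at most $T$ rounds, and for an absolute constant $C$,
$$
\frac1K\sum_{s<K}\mathbb E\|G(X_s)\|^2\le C\left[\sqrt{\frac{LF_0\sigma_{\rm d}^2}{NHT}}+\Big(\frac{LF_0\hat\sigma}{NT}\Big)^{2/3}+\Big(1+\frac\varrho N\Big)\frac{LF_0}{T}+\frac{\bar\sigma^2}{NT}\right]. \tag{5}
$$

**Technical highlights of Theorem 4.4:** Proposition 4.3 permits a step size that does not depend on the ranks. The estimator (3) averages the sketch noise of client $i$ over $Q_i$ steps, and the lagged differences correct for the movement during those steps. The two errors scale as $\sigma_i^2/Q_i$ and $\omega_iQ_i$. Balancing them separately for each client gives $\sqrt{\omega_i}\sigma_i$. The data noise in the differences sums geometrically over the levels, so individual sample losses need not be smooth.

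For the lower bound, a *one-sketch method* is any randomized protocol of the following form. In each round, the server chooses one sketch for each client by any rule and sends any messages. Each client then observes $g_i(X;S,\xi)$, with its assigned sketch and fresh samples, at up to $H$ adaptively chosen points $X\in\mathcal C$. It replies with any message. After $T$ rounds, the server outputs some $\hat X\in\mathcal C$.

When all $\sigma_i>0$, put
$$
\lambda_i=\sigma_i/\sqrt{\omega_i},\qquad \Lambda=1+\log_2(\lambda_{\max}/\lambda_{\min}).
$$

**Theorem 4.5 (Lower bound).** There is an absolute constant $c>0$ with the following property. Fix $N,H,r,(k_i),L,F_0,\sigma_{\rm d}$, positive $(\sigma_i)$, and $\varrho\ge2\omega_{\max}$. Suppose
$$
\frac1N\Big(\sum_i\sigma_i^2\Big/\binom r{k_i}\Big)^{1/2}\le\varepsilon\le c\min\Big\{\lambda_{\min},\ \frac{\hat\sigma}{\Lambda\omega_{\max}},\ \frac{LF_0}{\lambda_{\max}}\Big\}. \tag{6}
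$$
Consider all LoRA problems, of all dimensions $m,n$, that satisfy Assumptions 4.1 and 4.2 in setting (P) with these parameters. A one-sketch method that achieves $\mathbb E\|G(\hat X)\|^2\le\varepsilon^2$ on all of them needs
$$
T\ge c\,LF_0\Big(\frac{\sigma_{\rm d}^2}{NH\varepsilon^4}+\frac{\hat\sigma}{\Lambda N\varepsilon^3}+\frac1{\varepsilon^2}\Big). \tag{7}
$$

Our last theorem concerns the original algorithm. Its local iterates depend on the sketch, so we bound the data noise for each sketch separately.

**Theorem 4.6 (Convergence of FSLoRA).** Let Assumptions 4.1 and 4.2 hold in setting (U), with the local iterates also in $\mathcal C$. Suppose that on $\mathcal C$ we have $\mathbb E_\xi\|g_i-\nabla\tilde f_i\|^2\le\sigma_{\rm d}^2$ for every sketch, and
$$
\mathbb E_S\|\nabla\tilde f_i\|^2+\sigma_{\rm d}^2/H\le\delta^2+\varrho\|\nabla f^{\mathcal S}\|^2 .
$$
Then, for a suitable $\gamma$ and an absolute constant $C$, FSLoRA satisfies
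$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f^{\mathcal S}(X^t)\|^2\le C\left[\sqrt{\frac{LF_0(\bar\sigma^2+\sigma_{\rm d}^2/H)}{NT}}+\Big(\frac{\chi LF_0\delta}{T}\Big)^{2/3}+\frac{(\omega_{\max}+\varrho)LF_0}{T}\right].
$$

Under (1), with $\sigma_{\rm d}=\sigma_\rho$, the second-moment hypothesis holds with $\delta^2=2\sigma_\rho^2$ and $\varrho=2(1+\rho)(1+c_h)$. By Proposition 2.1, the order $T^{-1/2}$ cannot be improved by taking $H$ large.

**Discussion:** With all noise levels of order $\sigma_\rho$, we have $\hat\sigma=\chi\sigma_\rho$, and the bounds compare as follows.

| Result | Leading term | Second term |
|---|---|---|
| FSLoRA, as claimed in [7] | $\sqrt{\bar\omega LF_0\sigma_\rho^2/(NHT)}$ | $\big((\overline{\omega^2})^{1/2}LF_0\sigma_\rho/T\big)^{2/3}$ |
| FSLoRA, Theorem 4.6 | $\sqrt{LF_0\sigma_\rho^2/(NT)}$ | $(\chi LF_0\sigma_\rho/T)^{2/3}$ |
| W-FSLoRA, Theorem 4.4 | $\sqrt{LF_0\sigma_\rho^2/(NHT)}$ | $(\chi LF_0\sigma_\rho/(NT))^{2/3}$ |

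For equal ranks, the round counts that (5) requires for these two terms are smaller than those of (2) by factors $r/k$ and $N\sqrt{r/k}$. The last term of (2) omits the step-size restrictions in its proof, which force it to be at least of order $(1+\varrho/N)LF_0/T$. Our term $\bar\sigma^2/(NT)$ has no counterpart in (2), but it also decays as $1/T$.

To compare (5) with (7), take $\varrho=\Theta(\omega_{\max})$ and assume (6). Then $\omega_{\max}\le\hat\sigma/\varepsilon$ and $\bar\sigma^2\le\hat\sigma\lambda_{\max}\le\hat\sigma LF_0/\varepsilon$. Also $\varepsilon^2\le LF_0$, so the condition $T\ge5b$ is no restriction. Theorem 4.4 therefore reaches accuracy $\varepsilon$ in
$$
O\Big(LF_0\Big(\frac{\sigma_{\rm d}^2}{NH\varepsilon^4}+\frac{\hat\sigma}{N\varepsilon^3}+\frac1{\varepsilon^2}\Big)\Big)
$$
rounds. This equals (7) except for the factor $\Lambda$ in the middle term.

We have $\Lambda=1$ for equal ranks and equal noise levels. We also have $\Lambda=1$ for arbitrary ranks when $\sigma_i^2\propto\omega_i$, the scaling suggested by $\mathbb E\|ZS\|^2=\omega_i\|Z\|^2$. For a common noise level, $\Lambda=1+\frac12\log_2(k_{\max}/k_{\min})$. If all $k_i\le r/2$, the left endpoint of (6) is exponentially small in $k_{\min}$.

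## 5 Conclusion

Because a sketch can be split between the two LoRA factors, it does not increase the smoothness constant of the objective. At given noise levels, small client ranks cost only a lower-order term, governed by the mean of $\sqrt{r/k_i}$. Rank-dependent averaging windows attain this cost, and the lower bound shows that it is essentially unavoidable.

## Limitations

As in [7], the results concern stationarity of the sketched objective, and the noise constants may themselves depend on the ranks. The parameter choices use the problem constants, and we report no experiments. The lower bound uses high dimension and a nonzero initialization. It also confines the method to $\mathcal C$; some such restriction is necessary, since $X=0$ is always stationary. We do not remove the factor $\Lambda$, and we do not claim optimality outside (6).

## References

1. Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
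2. R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.
3. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
4. A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. NeurIPS, 2019.
5. Y. Demidovich, G. Malinovsky, E. Shulgin, P. Richtárik. MAST: Model-agnostic sparsified training. ICLR, 2025.
6. C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
7. W. Fang, D.-J. Han, L. Yuan, S. Hosseinalipour, C. G. Brinton. Federated sketching LoRA: A flexible framework for heterogeneous collaborative fine-tuning of LLMs. ICML, 2026. arXiv:2501.19389.
8. E. Hu et al. LoRA: Low-rank adaptation of large language models. ICLR, 2022.
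9. J. Jeon et al. FedPA-LoRA: Product-aligned framework for mitigating aggregation and initialization errors in heterogeneous federated LoRA. arXiv:2608.15381.
10. K. K. Patel, L. Wang, B. Woodworth, B. Bullins, N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. NeurIPS, 2022.
11. Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.
12. C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 2015.
13. R. Wang, C. Liu, J. C. S. Lui. On the convergence of stochastic low-rank adaptation. arXiv:2607.21975.
14. Y. Xia, T. Jahani-Nezhad, M. Bakshi, R. Bitar. SeFoRA: Sketch-aggregated federated low-rank adaptation with heterogeneous client ranks. arXiv:2608.10144.
15. D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.

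## Appendix A: Proofs of the Theoretical Results

### A.1 Preliminaries

**Proof of Lemma 3.1.** The identity $BSA=(BS^{1/2})(S^{1/2}A)$ and the chain rule give both formulas. If column $j$ of the argument of $f_i$ is $(b_j;a_j)$, then column $j$ of $\nabla f_i$ is $(Ma_j;M^\top b_j)$, where $M$ is the gradient in the weight matrix. This vanishes when $a_j=0$ and $b_j=0$. Finally, $\mathbb E\|ZS^{1/2}\|^2=\operatorname{tr}(Z\,\mathbb E[S]\,Z^\top)=\|Z\|^2$. ∎

**Proof of Proposition 4.3.** Let $D_S=\nabla f_i(XS^{1/2})-\nabla f_i(X'S^{1/2})$. Then $\|D_S\|\le L\|(X-X')S^{1/2}\|$, so
$$
\|D_S\|^2\le\omega_iL^2\|X-X'\|^2,\qquad \mathbb E\|D_S\|^2\le L^2\|X-X'\|^2 .
$$
Parts 1 and 2 follow from $\|D_SS^{1/2}\|^2\le\omega_i\|D_S\|^2$. For part 3, take any fixed $Z$ with $\|Z\|=1$. By Cauchy–Schwarz,
$$
\langle\mathbb E[D_SS^{1/2}],Z\rangle\le(\mathbb E\|D_S\|^2)^{1/2}(\mathbb E\|ZS^{1/2}\|^2)^{1/2}\le L\|X-X'\|. \qquad∎
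$$

### A.2 Proof of Theorem 4.4

Let $e_s=V_s-\nabla f^{\mathcal S}(X_s)$ and $\tilde V_s=2L(X_s-X_{s+1})$. Define
$$
\mathcal E=\sum_{s<K}\mathbb E\|e_s\|^2,\qquad U=\sum_{s<K}\mathbb E\|\tilde V_s\|^2,\qquad \Gamma=\sum_{s<K}\mathbb E\|G(X_s)\|^2 .
$$
These are finite because $\mathcal C$ is compact.

**Step 1: descent.** In both settings, $\langle V_s,\tilde V_s\rangle\ge\|\tilde V_s\|^2$. Combining this with Proposition 4.3(3) and $\langle e_s,\tilde V_s\rangle\le\|e_s\|^2+\frac14\|\tilde V_s\|^2$ gives
$$
f^{\mathcal S}(X_{s+1})\le f^{\mathcal S}(X_s)-\frac{\|\tilde V_s\|^2}{4L}+\frac{\|e_s\|^2}{2L}.
$$
Since $\Pi$ is nonexpansive, $\|G(X_s)-\tilde V_s\|\le\|e_s\|$. Hence
$$
U\le4LF_0+2\mathcal E,\qquad \Gamma\le2U+2\mathcal E\le8LF_0+6\mathcal E. \tag{8}
$$

**Step 2: structure of the error.** Fix $i$ and $s$, and let $m_l=2^{-l}\sum_{s-2^l<t\le s}\nabla f_i^{\mathcal S}(X_t)$ for $l\le j$. For $l<j$,
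$$
m_l-m_{l+1}=2^{-l-1}\sum_{s-2^l<t\le s}\big(\nabla f_i^{\mathcal S}(X_t)-\nabla f_i^{\mathcal S}(X_{t-2^l})\big).
$$
All indices here are nonnegative because $2^j\le s+1$.

Replace each $\bar g_{i,t}$ and $\Delta_{i,t,l}$ in (3) by its conditional mean given the history before step $t$. The result telescopes to $m_0=\nabla f_i^{\mathcal S}(X_s)$. So $e_s$ is a sum of martingale differences over $t$. Within a step, different clients are conditionally independent, and so are the gradient calls and the $b$ repetitions. All their variances therefore add. We now bound the contribution of client $i$ to $N^2\mathcal E$.

**Step 3: lagged differences.** By Proposition 4.3(2) and Assumption 4.2, one level-$l$ difference at step $t$ has conditional second moment at most
$$
\mu_{t,l}=\omega_iL^2\|X_t-X_{t-2^l}\|^2+\frac{2\sigma_{\rm d}^2+\varrho\|G(X_t)\|^2+\varrho\|G(X_{t-2^l})\|^2}{H}.
$$
Cauchy–Schwarz over the $2^l$ intervening steps gives
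$$
\sum_{2^l\le t<K}\mathbb E\mu_{t,l}\le\frac{\omega_i4^lU}{4}+\frac{2(K\sigma_{\rm d}^2+\varrho\Gamma)}{H}.
$$
Each repetition selects at most one level. So for fixed coefficients $c_l$, the conditional variance of $\sum_lc_l\Delta_{i,t,l}$ is at most $\sum_lc_l^2\mu_{t,l}/(bp_{i,l})$.

A pair $(t,l)$ occurs in (3) for at most $2^l$ values of $s$, with coefficient $2^{-l-1}$. Summing geometric series,
$$
\sum_{l<J_i}\frac{2^l}{p_{i,l}}\le16\big(Q_i-(4/3)^{J_i}\big)\le16(Q_i-1),\qquad \sum_{l<J_i}\frac{2^{-l}}{p_{i,l}}\le24 .
$$
The differences therefore contribute at most
$$
\sum_l\frac{\sum_t\mathbb E\mu_{t,l}}{4\cdot2^l\,bp_{i,l}}\le\frac1b\Big[\omega_i(Q_i-1)U+\frac{12(K\sigma_{\rm d}^2+\varrho\Gamma)}{H}\Big].
$$

**Step 4: gradient calls.** The conditional variance of $\bar g_{i,t}$ is at most
$$
\big(\sigma_i^2+\sigma_{\rm d}^2/H+2\varrho\|G(X_t)\|^2\big)/n_t .
$$
For $t\le s$ we have $n_t\ge b\sqrt{K/(s+1)}\ge b$. Also $2^{-j}\le1/Q_i+2/(s+1)$. The part involving $\sigma_i^2$ thus contributes at most
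$$
\frac{\sigma_i^2}{b}\sum_{s<K}\Big(\frac1{Q_i}+\frac2{\sqrt{K(s+1)}}\Big)\le\frac{\sigma_i^2}{b}\Big(\frac K{Q_i}+4\Big).
$$
For fixed $t$, the squared coefficients of $\bar g_{i,t}$ in (3) sum over $s$ to at most $\sum_{j\ge0}2^j4^{-j}=2$. The remaining part thus contributes at most $\frac2b(K\sigma_{\rm d}^2/H+2\varrho\Gamma)$.

**Step 5: conclusion.** Adding the contributions,
$$
\mathcal E\le\frac1{N^2b}\sum_i\Big[\omega_i(Q_i-1)U+16\varrho\Gamma+\sigma_i^2\Big(\frac K{Q_i}+4\Big)+\frac{14K\sigma_{\rm d}^2}{H}\Big].
$$
Now use $Q_i-1\le2q_i$, $Q_i\ge q_i$ and $b\ge384\varrho/N$. This gives
$$
\mathcal E\le\frac U8+\frac\Gamma{24}+Z,\qquad Z=\frac{16K\hat\sigma^2}{N^2b^2}+\frac{14K\sigma_{\rm d}^2}{NHb}+\frac{4\bar\sigma^2}{Nb}.
$$
With (8), we obtain $\mathcal E\le\frac53LF_0+2Z$, and then $\Gamma\le18LF_0+12Z$.

By the choice of $b$, both $\hat\sigma^2/(Nb)^2$ and $\sigma_{\rm d}^2/(NHb)$ are at most $LF_0b/T$. Since $K\ge T/(10b)$,
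$$
\frac\Gamma K\le\frac{540\,LF_0\,b}{T}+\frac{480\,\bar\sigma^2}{NT}.
$$
Substituting $b$ proves (5). ∎

**Remark A.1.** Assumption 4.1 entered this proof only through parts 2 and 3 of Proposition 4.3. Suppose smoothness is granted only on the sets $\{(BS,A):X\in\mathcal C\}$. The argument of Section A.1, applied to the map $X\mapsto(BS,A)$, then gives the constant $\omega_i^3L^2$ in part 2 and the constant $\bar\omega L$ for $\nabla f^{\mathcal S}$. So Theorem 4.4 holds with $L$ replaced by $\bar\omega L$ and $\omega_i$ by $\omega_i^3/\bar\omega^2$. In that reading, W-FSLoRA still attains the leading term of (2).

### A.3 Proof of Theorem 4.5

In this section, $C$ denotes absolute constants, $|\cdot|$ is the Euclidean norm, and Hessians are measured in operator norm.

**Step 1: a chain with gated noise.** Let $a=10^{-3}$. Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,2a]$, equals $1$ on $[3a,\infty)$, and has $\Psi'\le2/a$. Let $\pi(x)=x/\sqrt{1+|x|^2}$.

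Given $u_1,\dots,u_P\in\mathbb R^D$ and $y,v\in(\mathbb R^D)^P$, put $z_0=1$ and $z_p=\langle u_p,\pi(y_p)\rangle$. Define
$$
h(y)=\tfrac12|y|^2-\sum_{p=1}^P\Psi(z_{p-1})(z_p+2),\qquad \nu(y;v)=\sum_{p=1}^P\theta_p(y)\langle v_p,\pi(y_p)\rangle,
$$
where
$$
\theta_p=\Psi(z_{p-1})\big(1-\Psi(\Sigma_p)\big),\qquad \Sigma_p=\sum_{q\ge p}\Psi(z_q+a)^2 .
$$

**Lemma A.2.** Suppose $\frac12\le|u_p|^2\le2$ for all $p$. Then:

1. $h(0)-\inf h\le4P$, $\|\nabla^2h\|\le C$, and $|\nabla h(y)-y|\le C\sqrt P$.
2. For each $y$ there is an index $p$, not depending on $v$, such that $|\nu|$, $|\nabla\nu|$ and $\|\nabla^2\nu\|$ at $y$ are at most $C|v_p|$.
3. If $z_P<3a$, then $|\nabla h(y)|\ge1/250$.
4. On the open set where $z_q<a$ for all $q\ge p$, the function $h+\nu$ agrees with a smooth function determined by $(u_q,v_q)_{q<p}$ and $u_p-v_p$.

*Proof.* (1) We have $0<z_p+2<4$. Each $z_p$ depends only on $y_p$ and has bounded first and second derivatives. The Hessian of $h$ is therefore block tridiagonal with bounded blocks, and each block of $\nabla h(y)-y$ is bounded.

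(2) On the closed support of $\theta_p$, we have $z_{p-1}\ge2a$ and $\Sigma_p\le3a$. The first inequality forces $\Sigma_{p'}\ge1$ for all $p'<p$, so the closed supports are disjoint. Moreover, $|\nabla\Sigma_p|^2\le C\Sigma_p$, and $\nabla^2\Sigma_p$ is block diagonal with bounded blocks. Hence $\theta_p$ has bounded first and second derivatives.

(3) Let $p$ be the first index with $z_p<3a$. Write $x=y_p$, $u=u_p$, $z=z_p$ and $t=\sqrt{1+|x|^2}$. The $p$th block of $\nabla h$ is
$$
g=x-\alpha\big(u-z\pi(x)\big)/t\qquad\text{for some }\alpha\in[1,1+8/a].
$$
If $|x|\ge3$, then $\langle g,x\rangle=|x|^2-\alpha z/t^2\ge|x|^2-2.5$, so $|g|\ge2$. If $|x|<3$, we use $|u|^2-z^2\ge|u|^2/t^2$ to get
$$
\langle g,u\rangle=tz-\frac{\alpha(|u|^2-z^2)}{t}\le3a\sqrt{10}-\frac{1}{2\cdot10^{3/2}}<-0.006 .
$$
Since $|u|\le\sqrt2$, this gives $|g|\ge1/250$.

(4) On this set, all terms of the two sums with index above $p$ vanish. The gates with index below $p$ involve only $z_0,\dots,z_{p-1}$. The two terms with index $p$ add up to $-\Psi(z_{p-1})\big(2+\langle u_p-v_p,\pi(y_p)\rangle\big)$. ∎

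**Step 2: one chain for each column.** Let $\iota=a^2/8$, and let $c_1>0$ be a small absolute constant. The constant $c$ in (6) is chosen after $c_1$.

Give each client a weight $w_i\ge0$, with $\frac1N\sum_iw_i=1$, and two noise amplitudes $M_i,M_i'\ge0$. If $w_i=0$, both amplitudes are zero and we put $\tau_i=0$. Otherwise exactly one amplitude is positive, and we put $\tau_i=w_i^2/M_i^2$ or $\tau_i=Hw_i^2/M_i'^2$ accordingly. Call the choice *admissible* if, for all $i$,
$$
\tau_i\le\iota,\qquad 1+w_i+M_i\le\frac{c_1\lambda_i}{\varepsilon},\qquad M_i'\le\frac{c_1\sigma_{\rm d}}{\sqrt{\omega_i}\,\varepsilon}.
$$
Let $M=\max_i(1+w_i+M_i)$. We will show that every admissible choice forces
$$
T\ge\frac{LF_0}{CM\varepsilon^2}\max\Big\{1,\Big(\sum_i\tau_i/\omega_i\Big)^{-1}\Big\}. \tag{9}
$$

For a large absolute constant $C_1$, set
$$
g_0=\frac{3000\,\varepsilon}{\sqrt r},\qquad d=\frac{C_1Mg_0}{L},\qquad P=\Big\lfloor\frac{F_0}{10\,r g_0d}\Big\rfloor .
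$$
By (6), $M\varepsilon^2\le c_1\lambda_{\max}\varepsilon\le cLF_0$. Hence $P\ge1$ and $P\ge LF_0/(CM\varepsilon^2)$.

Draw hidden vectors $u_{j,p}$ and $\zeta_{i,I,j,p}$ independently from $\mathcal N(0,I_D/D)$. Here $j\in[r]$, $p\in[P]$, and $I$ ranges over the $k_i$-subsets containing $j$. A data sample $\xi=(\xi_{j,p})$ consists of fresh vectors with the same law.

Let $h_j$ and $\nu_j$ be the functions of Step 1 built from $(u_{j,p})_p$, and put $v_{i,I,j}=(1-w_i)u_j+M_i\zeta_{i,I,j}$. For $Y\in\mathbb R^{PD\times r}$ with columns $Y_j$, define
$$
\Phi_{i,I}(Y;\xi)=\omega_i\,g_0d\sum_{j\in I}\big[h_j(Y_j/d)+\nu_j(Y_j/d;\ v_{i,I,j}+M_i'\xi_j)\big].
$$
This is affine in $\xi$. Its average over $\xi$, $I$ and $i$ is
$$
\Phi(Y)=g_0d\sum_j\big[h_j(Y_j/d)+\nu_j(Y_j/d;\bar v_j)\big],\qquad
\bar v_j=\frac1N\sum_i\frac{M_i}{\binom{r-1}{k_i-1}}\sum_{I\ni j}\zeta_{i,I,j}.
$$
The left inequality in (6) gives
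$$
\mathbb E|\bar v_{j,p}|^2=\frac1{N^2}\sum_i\omega_iM_i^2\Big/\binom r{k_i}\le c_1^2 .
$$
Call the hidden vectors *good* if all of them satisfy $\frac12\le|u_{j,p}|^2\le2$, $|\zeta_{i,I,j,p}|\le2$ and $|\bar v_{j,p}|\le2c_1$. This has probability tending to one as $D\to\infty$.

For good vectors, Lemma A.2 gives the following bounds at every $Y$, provided $C_1$ is large and $c_1$ is small:
$$
\begin{aligned}
&\|\nabla^2\Phi_{i,I}(Y;0)\|\le C\omega_iMg_0/d\le\omega_iL/2,\\
&\Phi(0)-\inf\Phi\le5rPg_0d\le F_0/2,\\
&\mathbb E_I\|\nabla\Phi_{i,I}(Y;0)\|^2\le2\omega_i\|\nabla\Phi(Y)\|^2+C\omega_i(1+w_i+M_i)^2\varepsilon^2\le\varrho\|\nabla\Phi(Y)\|^2+\sigma_i^2/2,\\
&\mathbb E_\xi\|\nabla\Phi_{i,I}(Y;\xi)-\nabla\Phi_{i,I}(Y;0)\|^2\le C\omega_iM_i'^2\varepsilon^2\le\sigma_{\rm d}^2/4 .
\end{aligned} \tag{10}
$$
For the third line, column $j\in I$ of $\nabla\Phi_{i,I}(Y;0)$ equals $\omega_i\big[\nabla_j\Phi+g_0\nabla\nu_j(Y_j/d;v_{i,I,j}-\bar v_j)\big]$, and $\Pr(j\in I)=1/\omega_i$.

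Write $z_{j,p}$ for the correlations of Step 1 evaluated at $Y_j/d$. For small $c_1$ we have $|\nabla\nu_j(\cdot\,;\bar v_j)|\le1/500$. So by Lemma A.2(3),
$$
z_{j,P}<a\text{ for at least }r/2\text{ columns }j\quad\Longrightarrow\quad\|\nabla\Phi(Y)\|\ge\frac{g_0\sqrt{r/2}}{500}\ge4\varepsilon. \tag{11}
$$

**Step 3: realization as a LoRA loss.** Take $n=r$, $m=r+PD$ and $W_0=0$. Split $B=[B';Y]$ and $W=[W';W'']$, where the upper blocks are $r\times r$. For parameters $R,\kappa>0$, let
$$
\mathcal C=\{\|Y\|\le R,\ \|B'-\kappa I_r\|\le R,\ \|A-\kappa I_r\|\le R\},
$$
and let $X_0$ be its center. Fix smooth functions $\beta_I$ on $\mathbb R^{r\times r}$ with disjoint supports, with $\beta_I=1$ near $\mathbf 1_I$. Include the client index in the data sample, and define
$$
\ell\big(W,(i,\xi)\big)=\sum_{|I|=k_i}\beta_I\Big(\frac{W'}{\omega_i\kappa^2}\Big)\,\Phi_{i,I}\Big(\frac{W''}{\omega_i\kappa};\xi\Big).
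$$
For large $\kappa$, for $S=\omega_i\mathbf 1_I$ and for $X$ in a neighborhood of $\mathcal C$,
$$
\ell\big(BSA,(i,\xi)\big)=\Phi_{i,I}(Y\mathbf 1_IA/\kappa;\ \xi). \tag{12}
$$

We choose $R$ first. The gradient $\nabla\Phi(Y)$ equals $(g_0/d)Y$ plus a bounded term, and $0<g_0/d\le L$. So for large $R$, the map $Y\mapsto Y-\nabla\Phi(Y)/(2L)$ sends the ball $\|Y\|\le R$ into itself.

Now let $\kappa\to\infty$. The map $X\mapsto Y\mathbf 1_IA/\kappa$ tends to $X\mapsto Y\mathbf 1_I$ in $C^2(\mathcal C)$. Hence $\tilde f_i(X;S)\to\Phi_{i,I}(Y;0)$ in $C^2(\mathcal C)$. Since $\Pi$ is nonexpansive, $\|G(X)\|\to\|\nabla\Phi(Y)\|$ uniformly on $\mathcal C$. All these limits are uniform over the compact set of good vectors, so $R$ and $\kappa$ can be chosen independently of those vectors.

For large $\kappa$, (10) now gives the gap bound $F_0$ and the first inequality of Assumption 4.2. The second inequality follows because the inner map in (12) has Jacobian norm at most $2$.

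Also, $\tilde f_i(\cdot\,;S)$ is $\omega_iL$-smooth on $\mathcal C$ and depends only on the columns in $I$. Lemma 3.1 then gives
$$
\|\nabla f_i(XS^{1/2})-\nabla f_i(X'S^{1/2})\|\le\sqrt{\omega_i}\,L\|(X-X')\mathbf 1_I\|=L\|(X-X')S^{1/2}\|,
$$
which is Assumption 4.1. We take $\kappa$ so large that also $\|G(X)\|\ge\|\nabla\Phi(Y)\|-\varepsilon$ on $\mathcal C$. By (12), each query can be answered from one gradient of $\Phi_{i,I}(\cdot\,;\xi)$ at a point known to the client.

**Step 4: a simulation.** Fix the random seed of the method, and run it against the following simulator. Each column $j$ has a current stage $p_j$, initially $1$. All hidden vectors of stages below $p_j$ are public, and clients also see the components of their samples that belong to those stages.

When client $i$ makes a query with index set $I$, it is shown, for each $j\in I$ with $p=p_j\le P$, the vector
$$
w_iu_{j,p}-M_i\zeta_{i,I,j,p}-M_i'\xi_{j,p}. \tag{13}
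$$
The answer to the query is computed from the function in Lemma A.2(4), which needs only this information. Columns with $p_j=P+1$ are answered exactly.

Assign to an observation (13) the precision $w_i^2/M_i^2$ or $w_i^2/M_i'^2$, according to which amplitude is positive. Assign zero if $w_i=0$, or if the observation repeats an earlier one by reusing the same $\zeta$ with $M_i>0$. In one round, client $i$ adds precision at most $\tau_i$ to each of its columns.

At the end of a round, all observations become public. If the accumulated precision of stage $p_j$ of column $j$ exceeds $\iota$, that stage is made public and $p_j$ increases by one.

Consider the information available to a client when it makes a query, or to the server when it outputs. Any vector $u=u_{j,q}$ that is not yet public has been observed with total precision $\tau\le2\iota$. The choice of observations depends only on earlier information. By the Gaussian posterior formula, conditionally on this information,
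$$
u=\hat u+\tilde u,\qquad \tilde u\sim\mathcal N\Big(0,\frac{I_D}{D(1+\tau)}\Big),
$$
where $\hat u$ is known and $\mathbb E|\hat u|^2\le1$.

Let $x$ be any vector determined by the same information, with $|x|\le1$. Each of the four variables
$$
|u|^2-1,\qquad |\tilde u|^2-\frac1{1+\tau},\qquad \langle\hat u,\tilde u\rangle,\qquad \langle\tilde u,x\rangle
$$
has second moment at most $2/D$. Moreover,
$$
|\hat u|^2=|u|^2-|\tilde u|^2-2\langle\hat u,\tilde u\rangle,\qquad 1-\frac1{1+\tau}\le2\iota=\frac{a^2}4 .
$$
Chebyshev's inequality therefore gives $\Pr(\langle u,x\rangle\ge a)\le C/D$.

Take a union bound over the at most $(NHT+1)rP$ relevant events. With probability tending to one as $D\to\infty$, every query and the output satisfy $z_{j,q}<a$ for all $q\ge p_j$. On this event, for good vectors, Lemma A.2(4) shows that every simulated answer equals the true one. By induction over the queries, the simulated and true runs coincide.

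Each column advances at most once per round, and each advance uses precision more than $\iota$. One round adds total precision at most $\sum_ik_i\tau_i=r\sum_i\tau_i/\omega_i$. So if
$$
T<P\qquad\text{or}\qquad T\sum_i\tau_i/\omega_i\le\iota P/2,
$$
then at least $r/2$ columns end with $p_j\le P$.

In that case (11) applies. For large $D$, with probability at least $1/2$, the hidden vectors are good and $\|G(\hat X)\|\ge3\varepsilon$. This holds for every seed. By averaging, some fixed good instance has $\mathbb E\|G(\hat X)\|^2>\varepsilon^2$. This proves (9).

**Step 5: three admissible choices.**

*Deterministic term.* Take $w_i=1$, $M_i=\iota^{-1/2}$ and $M_i'=0$. This is admissible because $\varepsilon\le c\lambda_{\min}$. Then (9) gives $T\ge LF_0/(C\varepsilon^2)$.

*Sketch term.* At most $\Lambda$ intervals of the form $[\lambda,2\lambda)$, with $\lambda\ge\lambda_{\min}$, cover all the $\lambda_i$. Since $\sum_i\omega_i\lambda_i=N\hat\sigma$, the set $\mathcal T$ of clients in one such interval satisfies
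$$
\Omega:=\sum_{i\in\mathcal T}\omega_i\ge\frac{N\hat\sigma}{2\lambda\Lambda}.
$$
For $i\in\mathcal T$, take $w_i=N\omega_i/\Omega$ and $M_i=M_*:=c_1\lambda/(3\varepsilon)$. Set all other weights and amplitudes to zero.

By (6), $w_i\le2c\lambda/\varepsilon$ and $1\le c\lambda_{\min}/\varepsilon$. So for small $c$ the choice is admissible, with $M\le3M_*$. Since $\sum_i\tau_i/\omega_i=N^2/(\Omega M_*^2)$, (9) gives
$$
T\ge\frac{LF_0\,\Omega M_*}{CN^2\varepsilon^2}\ge\frac{LF_0\hat\sigma}{C'\Lambda N\varepsilon^3}
$$
for another absolute constant $C'$.

*Data term.* Suppose first that $H\omega_{\max}\varepsilon^2\le\iota c_1^2\sigma_{\rm d}^2$. Take $w_i=1$, $M_i=0$ and $M_i'=c_1\sigma_{\rm d}/(\sqrt{\omega_i}\varepsilon)$. This is admissible, $M=2$, and $\sum_i\tau_i/\omega_i=NH\varepsilon^2/(c_1\sigma_{\rm d})^2$. Then (9) gives $T\ge LF_0\sigma_{\rm d}^2/(CNH\varepsilon^4)$.

Otherwise, $\sigma_{\rm d}^2/(H\varepsilon^2)\le C\omega_{\max}\le C\hat\sigma/(\Lambda\varepsilon)$, so the sketch term already dominates the data term.

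The largest of the three bounds is at least their average, which proves (7). ∎

### A.4 Proof of Theorem 4.6

Let $\eta=\gamma H\le1/(10L(\omega_{\max}+\varrho))$. Condition on $X=X^t$, and write $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. Let $X_i^h$ be the local iterates, and put $d_i=\max_{h<H}\|X_i^h-X\|_{L^2}$.

Given the sketch $S_i$, the data noises are martingale differences. Proposition 4.3(1) therefore gives
$$
d_i\le\eta\big(\|\nabla\tilde f_i(X;S_i)\|_{L^2}+\sigma_{\rm d}/\sqrt H+\omega_iLd_i\big).
$$
Since $\eta\omega_iL\le\frac12$, it follows that
$$
d_i^2\le d^2:=8\eta^2\big(\delta^2+\varrho\|\nabla f^{\mathcal S}(X)\|^2\big).
$$

Define the drift $R_i=\frac1H\sum_{h<H}[\nabla\tilde f_i(X_i^h;S_i)-\nabla\tilde f_i(X;S_i)]$. It satisfies $\|R_i\|_{L^2}\le\omega_iLd$, and it vanishes outside the sampled columns $I$. For fixed $Z$ with $\|Z\|=1$,
$$
\langle\mathbb ER_i,Z\rangle=\mathbb E\langle R_i,Z\mathbf 1_I\rangle\le\|R_i\|_{L^2}/\sqrt{\omega_i}\le\sqrt{\omega_i}\,Ld .
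$$

Write $X^{t+1}=X-\eta V$. Then $V$ is the client average of $\nabla\tilde f_i(X;S_i)+R_i$ plus the averaged data noise. Hence $\|\mathbb EV-\nabla f^{\mathcal S}(X)\|\le\chi Ld$. Put $\sigma_*^2=\bar\sigma^2+\sigma_{\rm d}^2/H$. By independence of the clients,
$$
\mathbb E\|V-\mathbb EV\|^2\le\frac3N\big(\sigma_*^2+\varrho\|\nabla f^{\mathcal S}(X)\|^2\big)+\frac{3L^2d^2}{N^2}\sum_i\omega_i^2 .
$$
Since $\eta L\le1$, Proposition 4.3(3) gives
$$
\mathbb Ef^{\mathcal S}(X^{t+1})\le f^{\mathcal S}(X)-\frac\eta2\|\nabla f^{\mathcal S}(X)\|^2+\frac\eta2\|\mathbb EV-\nabla f^{\mathcal S}(X)\|^2+\frac{L\eta^2}2\,\mathbb E\|V-\mathbb EV\|^2 .
$$
Now use $\eta L\sum_i\omega_i^2\le\frac12\sum_i\omega_i\le\frac12N^2\chi^2$. The terms containing $d^2$ then total at most $\frac54\eta\chi^2L^2d^2$. By the bound on $\eta$, the terms containing $\varrho$ total at most $\frac\eta4\|\nabla f^{\mathcal S}(X)\|^2$. Summing over $t$,
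$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f^{\mathcal S}(X^t)\|^2\le\frac{4F_0}{\eta T}+\frac{6L\eta\sigma_*^2}{N}+40\chi^2L^2\eta^2\delta^2 .
$$
To finish, let $\eta$ be the smallest of $1/(10L(\omega_{\max}+\varrho))$, $(NF_0/(L\sigma_*^2T))^{1/2}$ and $(F_0/(\chi^2L^2\delta^2T))^{1/3}$. ∎

### A.5 Proof of Proposition 2.1

Take $m=n=1$, $W_0=0$, and the deterministic client losses $\frac12(w-2)^2$ and $\frac12(w-8)^2$. On the ball $\|X\|\le8$, both $f_i$ are smooth with $L=104$. By compactness, (1) holds there with $\rho=1$, $c_h=0$ and finite $\sigma,\delta_h$. Every permitted step size has $\eta:=\gamma H\le1/(16L)<10^{-3}$.

Start with all four entries of $X$ equal to $1$. The two entries of each column then remain equal. Let $x^t$ be their common value in the first column.

When a column with value $x$ is active at client $i$, a local step is $x\mapsto x-\gamma\varphi_i(x)$, where
$$
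\varphi_1(x)=4x(x^2-1),\qquad \varphi_2(x)=4x(x^2-4).
$$
On $[1,2]$ we have $|\varphi_i|\le24$, $|\varphi_i'|\le44$ and $\varphi_1-\varphi_2\ge12$. Both step maps are increasing and send $[1,2]$ into itself. So all entries stay in $[1,2]$, and all iterates and their sketches lie in the ball.

The partial derivative of $f^{\mathcal S}$ in the first entry is $x(2x^2-5)$. With $x_*=\sqrt{5/2}$, this gives
$$
\|\nabla f^{\mathcal S}(X^t)\|\ge5|x^t-x_*|. \tag{14}
$$

**Small steps.** Suppose $\eta<T^{-1/2}$. For $t\le\sqrt T/96$, we have $x^t\le1+24\eta t\le5/4$. By (14), the gradient norm is at least $1$ in these rounds, which proves the claim.

**Large steps.** Suppose $\eta\ge T^{-1/2}$. Let $\psi_i$ be the $H$-fold composition of the step map of client $i$. Then
$$
\psi_i'\ge1-44\eta,\qquad |\psi_i(x)-x+\eta\varphi_i(x)|\le44\cdot24\,\eta^2\le2\eta .
$$
Since $\max_i|\varphi_i(x)|\ge6$, it follows that $\max_i|\psi_i(x)-x|\ge4\eta$.

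The server update is
$$
x^{t+1}=x^t+\tfrac12\sum_{i=1}^2\beta_i\big(\psi_i(x^t)-x^t\big),
$$
where $\beta_1,\beta_2$ are independent fair bits. Its conditional variance is at least $\eta^2$. Its conditional mean, as a function of $x^t$, has derivative at least $1-22\eta$. Therefore
$$
\operatorname{Var}x^{t+1}\ge(1-44\eta)\operatorname{Var}x^t+\eta^2,
$$
and so $\operatorname{Var}x^t\ge\frac{\eta}{44}(1-e^{-44\eta t})$.

For $t\ge T/2$, this is at least $\eta/50\ge T^{-1/2}/50$. These rounds make up at least a third of all rounds, so (14) completes the proof. ∎
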